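# The Cost of Quadratic Convergence for Differential Dynamic Programming in Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In optimal control, differential dynamic programming (DDP) converges quadratically while evaluating second derivatives once per iteration. Di and Lamperski extended the method to non-zero sum games and claimed the same rate. That claim is false, and this paper determines the cost of recovering the rate. We count the evaluations of first and second derivatives that any method needs, in the worst case, to take a superlinear step toward a regular fixed point of DDP in a smooth game. With $N\ge2$ players, a long horizon $T$, and unrestricted dimension, the number is $N^{\Theta(T)}$. When $T$ is at least the binary logarithm of the stage dimension, the number is proportional to that dimension. The lower bound uses random games with linear dynamics and one cubic cost, in which the fixed point is an exact local feedback Nash equilibrium. On the two-player games, with high probability, the linear rate of DDP is essentially optimal for a number of evaluations proportional to $2^T$. The upper bound comes from a finite-difference Newton method.

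## I. INTRODUCTION

Dynamic games describe agents who steer a common system toward different ends. A standard numerical approach builds a quadratic model along the current trajectory, solves it by a backward recursion, and repeats. For one agent this is DDP, which converges quadratically near a nondegenerate minimum [3].

Di and Lamperski [1], [2] extended DDP to non-zero sum games. Their main theorem asserts local quadratic convergence to any strict open-loop Nash equilibrium with an invertible Jacobian. The proof in [1] treats each player's cost as stationary in all of the actions, although it need only be stationary in that player's own. Section V gives a small counterexample, in which DDP leaves the open-loop equilibrium and approaches a feedback equilibrium linearly. Newton's method still finds open-loop equilibria quickly. The question that remains is whether a better use of the same derivatives gives fast convergence to the point that DDP computes.

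This paper shows that it does, but only at a large cost. For smooth games of high enough dimension, one superlinear step toward a regular fixed point takes $N^{\Theta(T)}$ evaluations of second derivatives in the worst case. The lower bound covers every method that sees only first and second derivatives, including those with regularization, line searches, memory, or randomness. On the hard games we also find the best linear rate available with fewer evaluations, and show that DDP attains it.

### A. Related Work

Iterated linear-quadratic approximations were developed in [4], [5]. Laine et al. [5] observed that the exact conditions for a feedback equilibrium involve derivatives whose order grows with the horizon, so that such methods generally compute an approximation. Our obstacle is different. In our games the approximation is exact, and one evaluation of third derivatives would solve the problem. Khan et al. [6] prove local linear convergence of a related method when the neglected derivatives are small enough. We know of no earlier lower bound on the local rate of arbitrary second-order methods for these games.

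Our probabilistic argument follows the hidden random matrix method for matrix-vector lower bounds [7], [8]. Those bounds do not apply directly, because each Hessian here reveals three whole slices of a tensor. The expression in our lower bound is the limiting GMRES residual that Chen, Greenbaum, and Trogdon [9] found for shifted Gaussian matrices. We also borrow a sorting argument from compressed sensing [10]. Finite-difference Newton methods are classical [11], and what is new in the upper bound is the count of directions.

### B. Paper Outline

Section II formulates the problem and Section III describes the algorithms. Section IV proves the bounds. Section V gives the counterexample and Section VI concludes. The longer proofs of lemmas are in the appendix.

## II. DYNAMIC GAME AND EVALUATION MODEL

**Problem 1 (Dynamic game).** *Player $n\in\{1,\dots,N\}$ chooses actions $u_{n,k}$ to minimize*
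$$J_n=\sum_{k=0}^Tc_{n,k}(x_k,u_{:,k}),\qquad x_{k+1}=f_k(x_k,u_{:,k}),$$
*where $x_0$ is given and $u_{:,k}$ collects the actions at stage $k$.*

The stage functions $f_k$ and $c_{n,k}$ are $C^4$. Each vector $z_k=(x_k,u_{:,k})$ has dimension at most $n_z$. Action dimensions may vary with the stage and may be zero.

Given smooth policies $\pi_k$, set $V_{n,T+1}=0$ and
$$Q_{n,k}=c_{n,k}+V_{n,k+1}\circ f_k,\qquad V_{n,k}(x)=Q_{n,k}(x,\pi_k(x)).$$
The trajectory that the policies generate is a *strict local feedback Nash equilibrium* if each $Q_{n,k}$ has zero gradient and positive definite Hessian in $u_{n,k}$ at $(x,\pi_k(x))$, for all $x$ near $x_k$.

A *second-order method* may call any stage at any point. It receives the values, gradients, and Hessians of that stage's functions. Calls may be adaptive and random, and computation and memory are unlimited. The method uses $q$ *evaluations* if it calls each stage at most $q$ times. DDP uses one evaluation per iteration.

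Let $\Phi$ denote one DDP iteration, and let $F_k$ be the matrix that it inverts at stage $k$. A fixed point $u^\star$ is *regular* if every $F_k$ and $I-D\Phi$ are invertible there.

**Problem 2 (Superlinear step).** *Given a trajectory within distance $\epsilon$ of a regular fixed point $u^\star$, return a trajectory within distance $o(\epsilon)$ of $u^\star$, with probability at least $2/3$.*

The $o(\epsilon)$ must be uniform over every class of games with a common bound on the following quantities: $F_k^{-1}$ and $(I-D\Phi)^{-1}$ at $u^\star$, and the derivatives of orders one to four of the stage functions within distance one of $z_k^\star$. Let $q^\star(N,T,n_z)$ be the least number of evaluations with which a second-order method solves Problem 2.

## III. ALGORITHMS

This section recalls DDP and then describes a modification that converges quadratically.

### A. Algorithm Overview

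Let $Z_k$ be the Jacobian of $f_k$. Let $I_n$ map $(x,u)$ to the action vector that keeps player $n$'s block of $u$ and is zero elsewhere. Starting from $p_{n,T+1}=0$ and $S_{n,T+1}=0$, the backward pass of [1] forms
$$\gamma_{n,k}=\nabla c_{n,k}+Z_k^\top p_{n,k+1},\qquad \Gamma_{n,k}=\nabla^2c_{n,k}+Z_k^\top S_{n,k+1}Z_k+\sum_lp^l_{n,k+1}\nabla^2f^l_k.\tag{1}$$
Write $\hat s_k=(0,s_k)$ and $C_k=\begin{bmatrix}I\\K_k\end{bmatrix}$. The offset $s_k$ and gain $K_k$ solve
$$\sum_nI_n(\gamma_{n,k}+\Gamma_{n,k}\hat s_k)=0,\qquad\sum_nI_n\Gamma_{n,k}C_k=0.\tag{2}$$
The matrix $F_k$ of these systems consists of the action columns of $\sum_nI_n\Gamma_{n,k}$. Then
$$p_{n,k}=C_k^\top(\gamma_{n,k}+\Gamma_{n,k}\hat s_k),\qquad S_{n,k}=C_k^\top\Gamma_{n,k}C_k.\tag{3}$$
The forward pass produces $u^+=\Phi(u)$ from
$$u^+_{:,k}=u_{:,k}+s_k+K_k(x_k^+-x_k).\tag{4}$$
Thus $u$ is a fixed point exactly when $s(u)=(s_0,\dots,s_T)$ vanishes.

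Newton's method for $s(u)=0$ needs third derivatives, because $s$ depends on Hessians. It needs them only along certain subspaces $\mathcal U_k$, defined below.

**Algorithm 1 (one iteration).**

1. Run the backward pass at $u$. Set $h=\|s(u)\|$ and stop if $h=0$.
2. Call stage $k$ at $z_k+hv$ for each $v$ in an orthonormal basis of $\mathcal U_k$.
3. Use the differences of the Hessians to form an estimate $\widehat D$ of $Ds(u)$.
4. Return $u-\widehat D^{-1}s(u)$.

### B. Implementation Details

A superscript $u$ denotes the action part of a vector. Set $\mathcal X_0=\{0\}$ and define, forward in time,
$$\begin{aligned}\mathcal A_{n,k}&=\operatorname{span}(\gamma_{n,k}+\Gamma_{n,k}\hat s_k)+\Gamma_{n,k}C_k\mathcal X_k,\\ \mathcal U_k&=\operatorname{span}(\hat s_k)+C_k\mathcal X_k+\sum_{l,n=1}^NI_l^\top F_k^{-\top}\mathcal A^u_{n,k},\\ \mathcal X_{k+1}&=Z_k\mathcal U_k.\end{aligned}$$
Since $\dim\mathcal U_k\le(N^2+1)(1+\dim\mathcal X_k)$, we have
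$$\dim\mathcal U_k\le\min\{n_z,\;2(N^2+1)^{k+1}\}.\tag{5}$$

**Lemma 1.** *In the backward pass, hold the first derivatives of the stage functions fixed. For every $k$, perturb their Hessians by symmetric matrices that annihilate $\mathcal U_k$. Then the first variation of $s$ is zero.*

*Proof.* Dots denote first variations. We show by backward induction that $\dot s_k=0$, $\dot p_{n,k}=0$, and $\dot S_{n,k}\mathcal X_k=0$.

Assume the claim at stage $k+1$, and drop the index $k$. By (1), $\dot\gamma_n=0$, and the symmetric matrix $\dot\Gamma_n$ annihilates $\mathcal U$. Differentiating (2) gives
$$F\dot s=-\sum_lI_l\dot\Gamma_l\hat s=0,\qquad\dot K=-F^{-1}\sum_lI_l\dot\Gamma_lC.$$
The definition of $\mathcal U$ now gives $\dot C\mathcal X=0$ and $\dot C^\top\mathcal A_n=0$. Hence, for $x\in\mathcal X$, every term on the right of
$$\dot p_n=\dot C^\top(\gamma_n+\Gamma_n\hat s)+C^\top\dot\Gamma_n\hat s,\qquad\dot S_nx=\dot C^\top\Gamma_nCx+C^\top\dot\Gamma_nCx+C^\top\Gamma_n\dot Cx$$
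vanishes. ∎

We can now specify Step 3. By the chain rule, $Ds(u)\dot u$ is a linear function of $\dot u$ and of the matrices $\dot H=\nabla^3\phi(z_k)[\dot z_k]$, where $\phi$ ranges over the scalar stage functions. This linear function and the map $\dot u\mapsto\dot z_k$ are known after Step 1.

Let $\Pi$ be the orthogonal projector onto $\mathcal U_k$, and put $Y=\dot H\Pi$. By Lemma 1, we may replace $\dot H$ with
$$\dot H-(I-\Pi)\dot H(I-\Pi)=Y+Y^\top-\tfrac12(\Pi Y+Y^\top\Pi).$$
For a basis vector $v$ of $\mathcal U_k$, symmetry of third derivatives gives
$$Yv=\nabla^3\phi(z_k)[v]\,\dot z_k=\frac{\nabla^2\phi(z_k+hv)-\nabla^2\phi(z_k)}{h}\,\dot z_k+O(h\|\dot z_k\|).$$
Dropping the remainders defines $\widehat D$, and so
$$\widehat D=Ds(u)+O(h).\tag{6}$$

## IV. CONVERGENCE

The main result bounds the cost of a superlinear step from both sides.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $N,T,n_z\ge2$,*
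$$c\min\{n_z,\,2^T\}\;\le\;q^\star(N,T,n_z)\;\le\;1+\min\{n_z,\,2(N^2+1)^{T+1}\}.$$
*If $n_z\ge4N^{T/2}$, then also $q^\star\ge c\,(N-1)^{\lfloor T/2\rfloor-1}$.*

*Algorithm 1 achieves the upper bound and converges locally at a quadratic rate. The lower bounds hold even for games with linear dynamics and costs of degree at most three, in which $u^\star$ is a strict local feedback Nash equilibrium.*

Subsection IV-A constructs games whose equilibrium solves a linear system hidden in a tensor. Subsection IV-B bounds the rate at which Hessians can uncover the solution. Subsection IV-C completes the proof.

### A. A Family of Cubic Games

Let $N=2$, $d=2^L$, and $T=L+2$. The state is $x=(y,y',m)\in\mathbb R^{3d}$, with $x_0=0$, and we write $\xi=(y,y')$. The parameters are $\rho>0$, $r\in\mathbb R^d$, and a trilinear form
$$G(y,y',m)=\sum_{i,j,l}G_{ijl}\,y_iy'_jm_l.$$
Write $Gm$ for the matrix $G(\cdot,\cdot,m)$. Define $E_{il}=G_{iil}$, so that $Em$ is the diagonal of $Gm$.

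Index the coordinates by binary strings of length $L$. For $k=2,\dots,T-1$, let $\Sigma_k$ be diagonal, with entry $+1$ or $-1$ according to digit $k-1$ of the index. Put
$$M_k=\frac{\Sigma_k}{\sqrt2}-\frac I2,\qquad\theta=\Sigma_2\cdots\Sigma_{T-1}\frac{\mathbf 1}{\sqrt d}.$$
The stages are as follows.

- **Stage 0.** Player 1 chooses $a\in\mathbb R^d$ and player 2 chooses $a'\in\mathbb R^d$. The next state is $(0,a-a',a')$. Their costs are $\frac12\|a-r\|^2$ and $\frac12\|a-a'\|^2$, respectively.
- **Stage 1.** Player 2 chooses $b\in\mathbb R^d$. The next state is $(b,y',m)$. The costs are $\rho\,\theta^\top b$ and $\frac12\|b\|^2$.
- **Filter stages $k=2,\dots,T-1$.** Player 1 chooses $\nu\in\mathbb R^{2d}$ and player 2 chooses $\mu\in\mathbb R^{2d}$. The next state is $(\xi+\mu-\nu,m)$. The costs are
$$\tfrac12\|\nu-\mu\|^2\qquad\text{and}\qquad\tfrac12\|\mu\|^2-\tfrac12\|\nu\|^2-\nu^\top(M_ky,M_ky').$$
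- **Stage $T$.** Nobody acts, and player 2 pays $G(y,y',m)$.

Each filter stage erases half of the remaining entries of $Gm$ from player 2's value function, until only the diagonal is left.

Let $U(a)$ be the trajectory with $a'=a$ and all later actions zero. Define the residual
$$R(a)=r-(I-\rho E)a.$$

**Lemma 2.** *If $R(a)=0$ and $\sqrt d\,\|Ga\|<1$, then $U(a)$ is a strict local feedback Nash equilibrium.*

*Proof.* Consider a filter stage with $V_{1,k+1}=0$. Stationarity for player 1 gives $\nu=\mu$, so the state does not move. Stationarity for player 2 then gives $\mu=-\nabla_\xi V_{2,k+1}(x)$. This is the only solution. It yields $V_{1,k}=0$ and
$$V_{2,k}=V_{2,k+1}+(M_ky,M_ky')^\top\nabla_\xi V_{2,k+1}.\tag{7}$$
Consequently $V_{2,k}=y^\top X_ky'$, where
$$X_T=Gm,\qquad X_k=\frac{\Sigma_kX_{k+1}+X_{k+1}\Sigma_k}{\sqrt2}.$$
Entry $(i,j)$ is erased if $i$ and $j$ differ in digit $k-1$. Otherwise it is multiplied by $\sqrt2(\Sigma_k)_{ii}$. Hence
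$$X_2=d\operatorname{Diag}\big(\theta_i(Em)_i\big),\qquad\|X_k\|\le\sqrt d\,\|Gm\|.\tag{8}$$

At stage 1, player 2 chooses $b=-X_2y'$. Since $\theta_i^2=1/d$, the game at stage 0 is
$$Q_{1,0}=\tfrac12\|a-r\|^2-\rho(a-a')^\top Ea',\qquad Q_{2,0}=\tfrac12\sum_i(a_i-a_i')^2\big(1-d(Ea')_i^2\big).\tag{9}$$
Both players are stationary when $a'=a$ and $R(a)=0$.

Each Hessian in a player's own action is then one of
$$I,\qquad I-X_2^2,\qquad\begin{bmatrix}I&X_{k+1}\\X_{k+1}^\top&I\end{bmatrix}.$$
By (8), these are positive definite near the trajectory. ∎

By (9), player 1 can gain exactly $\frac12\|R(a)\|^2$ by deviating from $a=a'$. The next lemma describes DDP on these games. It is proved in Appendix A.

**Lemma 3.** *If $d(Ea)_i^2\ne1$ for all $i$, then every $F_k$ is invertible at $U(a)$, and*
$$\Phi(U(a))=U(r+\rho Ea).$$
*If $r=0$, then $D\Phi(0)\dot u=U(\rho E\dot a')$, where $\dot a'$ is the $a'$ component of $\dot u$.*

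With more players, the filter stages can erase faster. The following lemma is proved in Appendix B.

**Lemma 4.** *Let $N\ge3$ and $d=(N-1)^L$. The filter stages and $\theta$ can be changed, independently of $G$, so that $T=2L+2$, $n_z\le4Nd$, and Lemmas 2 and 3 still hold. The new stages have linear dynamics and quadratic costs.*

### B. The Best Rate on the Cubic Games

Let the $G_{ijl}$ be independent $\mathcal N(0,1/d)$ variables. Put $w_0=\mathbf 1/\sqrt d$ and $r=\epsilon w_0$. The method is told everything about the game except $G$.

**Theorem 2.** *For every $\kappa\in(0,1)$ there is $c_\kappa>0$ with the following property. Let $d$ be sufficiently large, $\rho,\epsilon>0$, and $0\le t\le c_\kappa d$. Each statement below holds with probability at least $1-e^{-c_\kappa d}$.*

*(a) For any given second-order method with $t$ evaluations, the action $a$ that it returns satisfies*
$$\|R(a)\|\ge\kappa\epsilon\Big(\sum_{j=0}^{t+1}(\kappa\rho)^{-2j}\Big)^{-1/2}.\tag{10}$$

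*(b) After $t$ iterations from $U(r)$, DDP reaches $U(a_t)$ with $\|R(a_t)\|\le\epsilon(\rho/\kappa)^{t+1}$.*

For $\rho<1$, the right side of (10) is at least $\kappa\sqrt{1-\rho^2}\,\epsilon(\kappa\rho)^{t+1}$. Since $\kappa$ can be close to one, DDP has asymptotically the best contraction factor. For $\rho>1$, choose $\kappa>1/\rho$. Then no method brings the residual below a fixed fraction of $\epsilon$ in $c_\kappa d$ evaluations. The range of $t$ is optimal up to a constant, since $d$ evaluations reveal all of $G$.

To prove the theorem, fix the method's random seed. Only calls to stage $T$ depend on $G$. Let the $j$th such call be at $(y_j,y'_j,m_j)$. Treat the output as one more call, at $(0,0,a)$, and add calls at the origin until there are $q$ in all.

When call $j$ is made, choose a unit vector $v_j$ orthogonal to $v_1,\dots,v_{j-1}$ so that $m_j\in\operatorname{span}(v_1,\dots,v_j)$. Put $V=[v_1\ \cdots\ v_q]$. The next lemma says that each $Ev_j$ has a new component of nearly unit length, whatever the earlier Hessians revealed. It is proved in Appendix C.

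**Lemma 5.** *For every $\delta\in(0,1)$ there is $\alpha>0$ such that the following holds for $q=\lceil\alpha d\rceil$ and large $d$, with probability $1-O(e^{-q})$. There is a matrix $\widetilde W=[w_0\ \tilde w_1\ \cdots\ \tilde w_q]$ such that:*

1. *$\tilde w_i$ is orthogonal to $w_0$, to $v_1,\dots,v_i$, and to $Ev_1,\dots,Ev_{i-1}$.*
2. *$\|\widetilde W\|\le1+\delta$ and $\|(EV)^\top\widetilde W-[0\ \ I]\|\le\delta$.*

*If the method always takes $y_j=y_j'=0$, then also $\|EV\|\le1+\delta$.*

*Proof of Theorem 2.* Choose $\delta$ with $\kappa=(1-\delta)/(1+\delta)$, and put $c_\kappa=\alpha/2$. Define $\zeta=(\zeta_0,\dots,\zeta_q)$ by $\zeta_0=1$ and
$$\langle\widetilde W\zeta,(I-\rho E)v_j\rangle=0,\qquad j=1,\dots,q.$$
By property 1, equation $j$ involves only $\zeta_0,\dots,\zeta_j$. The coefficient of $\zeta_j$ is $-\rho\langle\tilde w_j,Ev_j\rangle$, which is nonzero by property 2. So $\zeta$ is well defined.

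Let $\zeta^i$ be $\zeta$ with the entries after index $i$ set to zero, and put $\omega_i=\|\zeta^i\|$. The first $i$ equations read
$$\rho\langle Ev_j,\widetilde W\zeta^i\rangle=\langle v_j,\widetilde W\zeta^{i-1}\rangle,\qquad j\le i.$$
Taking Euclidean norms over $j$ and using property 2 gives
$$\sqrt{\omega_i^2-1}\le\delta\omega_i+(1+\delta)\omega_{i-1}/\rho.$$
The function $x\mapsto\sqrt{1+x^2}$ is increasing and 1-Lipschitz for $x\ge0$. Therefore
$$(1-\delta)^2\omega_i^2\le1+(\kappa\rho)^{-2}(1-\delta)^2\omega_{i-1}^2.$$
By induction, $(1-\delta)^2\omega_i^2\le\sum_{j=0}^i(\kappa\rho)^{-2j}$.

The output $a$ lies in $\operatorname{span}(v_1,\dots,v_{t+1})$, so $\widetilde W\zeta^{t+1}$ is orthogonal to $(I-\rho E)a$. Hence
$$\epsilon=\langle\widetilde W\zeta^{t+1},R(a)\rangle\le(1+\delta)\,\omega_{t+1}\|R(a)\|,$$
which proves (a).

For (b), put $a_t=\sum_{j=0}^t(\rho E)^jr$. Each $1-d(Ea_t)_i^2$ is a polynomial in $G$ that equals one at $G=0$, so it is almost surely nonzero. By Lemma 3, the DDP iterates are $U(a_t)$, and $R(a_t)=(\rho E)^{t+1}r$. All calls have $y_j=y'_j=0$, and the range of $V$ contains $r,Er,\dots,E^tr$. The bound follows from $\|EV\|\le1+\delta\le1/\kappa$. ∎

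### C. Proof of Theorem 1

*Upper bound.* The number of evaluations follows from (5). Differentiating (4) at $u^\star$ gives
$$Ds=(I-\mathcal K)(D\Phi-I),$$
where $\mathcal K$ has block rows $K_k\,\partial x_k/\partial u$. This matrix is strictly block lower triangular, so $Ds(u^\star)$ is invertible.

Near $u^\star$, the map $Ds$ is Lipschitz and $h=O(\|u-u^\star\|)$. By (6),
$$u-\widehat D^{-1}s(u)-u^\star=\widehat D^{-1}\big(\widehat D(u-u^\star)-s(u)\big)=O(\|u-u^\star\|^2).$$
The constants and the neighborhood depend only on $N$, $T$, $n_z$, and the bounds in Problem 2.

*Lower bound.* Take $\rho=1/4$ and $\kappa=1/2$. Let $\mathcal G$ be the compact set of tensors with $\|E\|\le3$ and trilinear norm at most $10$. By (12) in the appendix, $G\in\mathcal G$ with probability tending to one as $d\to\infty$.

For $G\in\mathcal G$, put $a^\star=(I-\rho E)^{-1}r$ and $u^\star=U(a^\star)$. Then $\|a^\star\|\le4\epsilon$, and the starting point $U(r)$ is within $5\epsilon$ of $u^\star$. Fix a large $d$. For small $\epsilon$, Lemmas 2 and 3 show that $u^\star$ is both a strict local feedback Nash equilibrium and a fixed point.

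At $\epsilon=0$, Lemma 3 shows that the nonzero eigenvalues of $D\Phi$ are those of $\rho E$, so the fixed point is regular. By continuity and compactness, the games with $G\in\mathcal G$ and small $\epsilon$ satisfy common bounds of the kind in Problem 2.

Now let a method use $t\le c_{1/2}d$ evaluations. By (10), with probability close to one,
$$\|a-a^\star\|\ge\tfrac12\|R(a)\|\ge8^{-(t+2)}\epsilon.$$
So for every small $\epsilon$, there is a $G\in\mathcal G$ on which this error occurs with probability above $1/2$. The factor $8^{-(t+2)}$ does not depend on $\epsilon$, and so the method does not solve Problem 2. Thus $q^\star>c_{1/2}d$.

The two-player game has stage dimension at most $7d$. Choose the largest power of two with $d\le\min\{n_z/7,\,2^{T-2}\}$, and add idle players and stages. This gives the first lower bound. Lemma 4 with $L=\lfloor T/2\rfloor-1$ gives the second. The cases in which no large $d$ is available are absorbed into $c$, since $q^\star\ge1$. ∎

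## V. EXAMPLE

The case $d=1$, $T=2$, $G=yy'm$ can be checked by hand. The players choose $a$ and $a'$, and then player 2 chooses $b$. Their costs are
$$J_1=\tfrac12(a-r)^2+\rho b,\qquad J_2=\tfrac12(a-a')^2+\tfrac12b^2+b(a-a')a'.$$
To match the format of [1], give idle players dummy actions that cost their owners half their square.

For $|r|<1$, the point $(a,a',b)=(r,r,0)$ is a strict local open-loop Nash equilibrium. Player 1's second derivative is $1$, and player 2's Hessian is $\begin{bmatrix}1&-r\\-r&1\end{bmatrix}$. The Jacobian of the stacked necessary conditions has determinant $1-r^2$. Thus the hypotheses of Theorem 1 in [1] hold.

By Lemma 3, DDP acts on the line $a=a'$, $b=0$, $|a|<1$ by $a\mapsto r+\rho a$. For $r=0.1$ and $\rho=1/2$, the iterates from the open-loop equilibrium are
$$0.1,\quad0.15,\quad0.175,\quad0.1875,\quad\dots$$
They converge linearly to the feedback equilibrium $a=0.2$.

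For $r=0$ the two equilibria coincide. DDP still converges only with ratio $\rho$ when $\rho<1$, and it is repelled when $\rho>1$. This ratio is $\partial J_1/\partial b$, one of the derivatives that the proof in [1] takes to vanish.

## VI. CONCLUSION

With one player, a single evaluation of second derivatives gives a quadratically convergent step. With several players, the worst-case number grows exponentially in the horizon until it is comparable to the stage dimension. At that point it matches, up to a constant, the cost of estimating every third derivative by finite differences. With fewer evaluations, there are games on which no second-order method appreciably improves the linear rate of DDP.

The bounds count evaluations rather than arithmetic, and they do not restrict methods that compute third derivatives directly. The upper bound concerns fixed points of DDP, which need not be exact feedback equilibria in general games. For two players, the base of the exponential lies between $2$ and $5$, and its exact value is open.

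## APPENDIX: PROOFS OF LEMMAS

We use three standard facts.

First, an $i\times j$ matrix with $i\ge j$ and independent $\mathcal N(0,1/d)$ entries has all its singular values in
$$\Big[\frac{\sqrt i-\sqrt j-\tau}{\sqrt d},\ \frac{\sqrt i+\sqrt j+\tau}{\sqrt d}\Big],\tag{11}$$
except with probability at most $2e^{-\tau^2/2}$ [12, Cor. 5.35].

Second, the unit sphere of $\mathbb R^i$ has a $\lambda$-net with at most $(1+2/\lambda)^i$ points [12, Lem. 5.2].

Third, suppose that a martingale starts at zero and has conditionally Gaussian increments whose conditional variances sum to at most a constant $\sigma^2$. By the usual exponential moment bound, its final value exceeds $\tau$ with probability at most $e^{-\tau^2/(2\sigma^2)}$.

It follows that
$$\|E\|\le3\quad\text{and}\quad\|G\|\le10\quad\text{with probability }1-O(e^{-d/2}),\tag{12}$$
where $\|G\|$ is the trilinear norm. The first bound is (11). For the second, $|G|\le5$ on all triples from a $1/6$-net, except with probability at most $2\cdot13^{3d}e^{-25d/2}$. Passing to the whole sphere at most doubles the maximum.

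### A. Proof of Lemma 3

The dynamics are linear and the running costs are quadratic. DDP therefore solves the stagewise stationarity conditions of the game in which $G$ is replaced by its second-order Taylor polynomial at the current terminal state.

At $U(a)$ that state is $(0,0,a)$, and the polynomial is $G(y,y',a)$. The calculation in Lemma 2 applies with $X_T=Ga$ held constant. Every stage after the first has a unique solution, so its $F_k$ is invertible. The conditions on the new actions at stage 0 are
$$a_+=r+\rho Ea,\qquad(I-X_2^2)(a_+-a'_+)=0.$$
Here $X_2^2=\operatorname{Diag}(d(Ea)_i^2)$, so the solution is unique and $a_+'=a_+$. Then $\xi=0$ throughout and all later actions vanish. This proves the first claim.

Now let $r=0$. The new trajectory depends smoothly on the coefficients of the Taylor polynomial when they are near zero. At a terminal state $\bar x=(\bar y,\bar y',\bar m)$, that polynomial is
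$$G(y,y',\bar m)+G(\bar y,y',m)+G(y,\bar y',m),$$
up to coefficients of order $\|\bar x\|^2$. The derivative can be computed separately for the first term and for the other two. By the first claim, the first term contributes $U(\rho E\bar m)$, and $\bar m$ is the current action $a'$.

The other two terms have the form $\xi^\top Bm$, and (7) preserves this form. With such a terminal cost, $b$ depends only on $m$, so player 1 chooses $a=0$. The remaining stationarity conditions are linear and homogeneous, and the new trajectory is zero. These terms therefore contribute nothing. ∎

### B. Proof of Lemma 4

Index the coordinates by $\{2,\dots,N\}^L$ and take $\theta=\mathbf 1/\sqrt d$. Use a pair of filter stages for each digit. For that digit, let $\Pi_n$ project onto the coordinates where it equals $n$.

In each filter stage, player $n\ge2$ chooses $\mu_n\in\mathbb R^{2d}$. Player 1 chooses all the vectors $\nu_n=(\nu_n^1,\nu_n^2)\in\mathbb R^{2d}$ and pays $\frac12\sum_n\|\nu_n-\mu_n\|^2$. The block $\xi$ moves by $\sum_n(\mu_n-\nu_n)$. Player $n\ge2$ pays
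$$\tfrac12\|\mu_n\|^2-\tfrac12\|\nu_n\|^2+y^\top\nu_n^1-\ell_n.$$
In the later stage of a pair, $\ell_n=y'^\top\Pi_n\nu_2^2$. In the earlier stage, $\ell_2=\sqrt{N-1}\sum_ny^\top\Pi_n\nu_n^1$ and the other $\ell_n$ are zero. Players $n\ge3$ have no other actions or costs. The stage dimension is $3d+4(N-1)d\le4Nd$.

As before, the only stationary solution is $\nu_n=\mu_n=-\nabla_\xi V_{n,k+1}$, and $V_{1,k}=0$. If the continuation values are bilinear in $(y,y')$, the term $y^\top\nu_n^1$ cancels player $n$'s continuation value. Hence $V_{n,k}=-\ell_n$.

Suppose that player 2's value after a pair has matrix $X$. Going backward, the later stage gives player $n$ the matrix $X\Pi_n$. The earlier stage then gives player 2 the matrix $\sqrt{N-1}\sum_n\Pi_nX\Pi_n$, and gives the others zero. After $L$ pairs we obtain (8), with the norm bound valid for every player's matrix. These stages also preserve value functions of the form $\xi^\top Bm$. The rest of the proofs of Lemmas 2 and 3 is unchanged. ∎

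### C. Proof of Lemma 5

Take $\alpha$ small enough that $2q\le d$, and put $\eta=\sqrt{(q/d)\log(ed/q)}$. All implied constants are absolute.

*Step 1: revealing the tensor.* At call $j$, reveal the slices $G(y_j,\cdot,\cdot)$, $G(\cdot,y'_j,\cdot)$, and $Gv_j$. Together with the earlier slices, these determine the answer to the call.

Let $Y_j$, $Y'_j$, and $P_j$ project onto the orthogonal complements of the first $j$ vectors $y_i$, $y'_i$, and $v_i$, respectively. Define orthogonal projections on matrices and on tensors by
$$\mathcal R_jX=Y_jXY'_j,\qquad(\Omega_jG)m=\mathcal R_j(GP_jm).$$
Both sequences are decreasing and start at the identity. The first $j$ calls reveal exactly $(I-\Omega_j)G$, and $\Omega_j$ is determined before answer $j$.

Orthogonal components of an isotropic Gaussian vector are independent. By induction on $j$, we may therefore generate the tensor as
$$G=\sum_{i=1}^q(\Omega_{i-1}-\Omega_i)G_i+\Omega_qG_{q+1}.$$
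Here the $G_i$ are independent copies of $G$, and call $i$ is determined by $G_1,\dots,G_{i-1}$. With $\Delta_i=\mathcal R_{i-1}-\mathcal R_i$, this gives
$$Gv_j=\mathcal R_{j-1}G_jv_j+\sum_{i<j}\Delta_iG_iv_j.\tag{13}$$

Let $\operatorname{diag}$ extract the diagonal of a matrix. Put $w_j=\operatorname{diag}(G_jv_j)$ and $W=[w_1\ \cdots\ w_q]$. The entries of $W$ are independent $\mathcal N(0,1/d)$ variables. If all $y_j$ and $y'_j$ vanish, then $EV=W$, and the last claim of the lemma follows from (11).

*Step 2: the other slices contribute little in the $\ell_1$ norm.* Taking diagonals in (13) gives $EV-W=A_1V-A_2-A_3$, where, for $x\in\mathbb R^d$ and $\beta\in\mathbb R^q$,
$$\begin{aligned}A_1x&=\operatorname{diag}\sum_{i=1}^q\Delta_iG_ix,\\A_2\beta&=\operatorname{diag}\sum_{i=1}^q\Delta_iG_i\sum_{j\le i}\beta_jv_j,\\A_3\beta&=\operatorname{diag}\sum_{i=1}^q\beta_i(I-\mathcal R_{i-1})G_iv_i.\end{aligned}$$

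Fix a sign vector, and let $\Lambda$ be the diagonal matrix with those signs. The $\Delta_i$ are mutually orthogonal projections, so
$$\sum_i\|\Delta_i\Lambda\|_F^2=\|(I-\mathcal R_q)\Lambda\|_F^2=\|(I-Y_q)\Lambda\|_F^2+\|Y_q\Lambda(I-Y'_q)\|_F^2\le2q.$$
Apply any of the three maps to a fixed unit vector, and take the inner product with the sign vector. In the $i$th summand, everything except $G_i$ is determined by the past. The result is thus a martingale with conditionally Gaussian increments and total conditional variance at most $2q/d$. It exceeds $4\sqrt q$ with probability at most $e^{-4d}$.

Take a union bound over the $2^d$ sign vectors and a $1/2$-net of at most $5^d$ points. Except with probability $3e^{-d}$, each of the three maps has norm at most $8\sqrt q$ from $\ell_2$ to $\ell_1$. Hence
$$\|(EV-W)\beta\|_1\le24\sqrt q\qquad\text{for all unit }\beta.\tag{14}$$

*Step 3: this contribution is nearly orthogonal to the Gaussian columns.* Put $\overline W=[w_0\ W]$. By (11), except with probability $O(e^{-q})$,
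$$\|E\|\le3,\qquad\|W\|\le2,\qquad\|\overline W^\top\overline W-I\|=O(\eta),$$
and every submatrix formed from $q$ rows of $\overline W$ has norm $O(\eta)$. For the last claim, use $\tau=2\sqrt{q\log(ed/q)}$ and a union bound over at most $(ed/q)^q$ sets of rows. The column $w_0$ contributes $\sqrt{q/d}$.

For a unit $\beta$, the vector $g=(EV-W)\beta$ has $\|g\|\le5$. Sort its entries by decreasing magnitude and cut them into blocks of size $q$. Each block after the first has Euclidean norm at most the $\ell_1$ norm of the preceding block divided by $\sqrt q$. By (14), the Euclidean norms of all the blocks sum to at most $29$. Thus $\|\overline W^\top g\|=O(\eta)$, and
$$\|(EV)^\top\overline W-[0\ \ I]\|=O(\eta).\tag{15}$$

*Step 4: exact orthogonality.* By (13), the $2i$ vectors
$$w_0,\quad v_1,\dots,v_i,\quad Ev_1,\dots,Ev_{i-1}$$
are determined by $G_1,\dots,G_{i-1}$. Choose orthonormal vectors $o_1,\dots,o_{2q}$, two at a time, so that the first $2i$ are determined by the same data and their span contains these vectors. Define
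$$\tilde w_i=w_i-\sum_{l\le2i}\langle o_l,w_i\rangle o_l.$$
Property 1 holds by construction.

The coefficients $\langle o_l,w_i\rangle$ with $l\le2i$ are independent $\mathcal N(0,1/d)$ variables. Place them in a $2q\times q$ matrix $H$ with zeros elsewhere. Let $H'$ have independent $\mathcal N(0,1/d)$ entries in the remaining positions and zeros in the others. Both $H+H'$ and $H-H'$ satisfy (11), and $H$ is their average. Therefore
$$\|\widetilde W-\overline W\|=\|H\|=O(\eta),$$
except with probability $O(e^{-q})$.

Together with Step 3, this gives property 2 with $O(\eta)$ in place of $\delta$. Choosing $\alpha$ small enough completes the proof. ∎
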